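\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.15in]{geometry}
\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}

\title{Manufactured Cliffhangers:\\ Personalized News Aggregation for Pivotal Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how an attention-maximizing infomediary correlates personalized news across voters who care about who wins. The model is that of Hu, Li, and Segal, with a finite symmetric electorate and instrumental voting; the infomediary selects the voting equilibrium. If votes are counted exactly, policy preferences are moderate, and the electorate is large enough, every optimal design makes the better candidate win by exactly one vote. Total attention then grows linearly in the number of voters, whereas it is bounded under conditionally independent news. Suppose instead that the tally has Gaussian noise that is large in votes but small relative to the electorate, that centrists form a positive share of voters, and that the others have nonvanishing biases. Then the optimal lead is asymptotically one standard deviation. The better candidate wins with probability tending to $\Phi(1)\approx 0.84$ whatever the attention cost, although probabilities near one are feasible.
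\end{abstract}

\section{Introduction}

A platform that writes a separate news feed for each citizen decides what each person sees, and also how the feeds of different people are correlated. The debate on personalization has mostly been about the first decision. This paper asks how an attention-maximizing platform makes the second, and what that does to elections.

Our starting point is the model of Hu, Li, and Segal (2023), hereinafter HLS. An infomediary designs signals about candidates' valence so as to maximize the attention that voters pay, and a voter consumes her signal if it is worth its attention cost. Voting there is expressive. Profit therefore depends only on the marginal distribution of each signal, and the infomediary is indifferent among joint distributions. HLS show that the joint distribution matters for policy polarization, but they must take it as given. Expressive voting is also what keeps their voters reading. A voter who cares only about the winner is usually thought to have no reason to follow the news in a large election (Downs, 1957).

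These two issues are connected. If voters care about the winner, then news is valuable in proportion to the chance of being pivotal, and the infomediary controls that chance through the joint distribution. We therefore keep the preferences over candidates, the attention cost, and the objective of HLS, and let $n$ voters vote instrumentally. The infomediary may choose any joint distribution of finite signals, together with an equilibrium among the voters.

Our first results assume an exact tally, moderate policy preferences, and an electorate above an explicit size. Every optimal design is then a \emph{cliffhanger}: the better candidate always wins, and always by one vote (Theorem~\ref{thm_cliff}). The infomediary endorses him to a bare majority and endorses his rival to everyone else. A voter knows that her endorsement is often wrong, but it is right whenever her vote matters. Partisans are told to vote against their own party most of the time, which reverses the skewness found by HLS.

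Rational ignorance fails under this design. Total attention grows linearly in $n$, whereas with conditionally independent signals it is bounded uniformly in $n$ (Theorem~\ref{thm_attention}). When attention is costly enough, instrumental voters pay more of it than expressive voters do. Moreover, a pivotal voter knows the state, so she resists candidates' moves as if she were fully informed. The policy polarization that obedience to the news can sustain is thus independent of the attention cost (Theorem~\ref{thm_policy}).

No infomediary controls a tally to the last vote, so we next add Gaussian noise with standard deviation $\sigma$, where $1\ll\sigma\ll n$. We assume a positive share of centrists, and partisans whose biases are bounded away from zero. The infomediary still keeps the race close, and the optimal lead is asymptotically $\sigma$. The better candidate wins with probability tending to $\Phi(1)\approx0.84$, regardless of the attention cost, the growth rate of the noise, and the share of partisans (Theorem~\ref{thm_noise}). The infomediary could make the election almost perfectly accurate, but it would attract less attention. The polarization result does not survive this noise.

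Two extensions concern convergent platforms. In a large electorate of expressive voters, an arbitrarily small concern for the winner breaks the infomediary's indifference in favor of a mixture of close races and landslides. And with an exact tally, per capita attention stays bounded away from zero even if voters must also pay, in mutual information, for what their feeds reveal about other feeds.

Section~\ref{sec_model} presents the model, Section~\ref{sec_analysis} the analysis, and Section~\ref{sec_ext} the extensions. Section~\ref{sec_lit} discusses earlier work, notably that of Malenko, Malenko, and Spatt (2025), who showed that a seller of voting advice gains from close votes. Section~\ref{sec_conc} concludes. Proofs are in the appendix.

\section{Baseline model}\label{sec_model}

\subsection{Setup}

There are two office-motivated candidates, $L$ and $R$, and $n=2K+1\ge3$ voters indexed by $k\in\{-K,\dots,K\}$. Voter $k$ values policy $a$ at $-|t_k-a|$. Bliss points are nondecreasing in $k$ and symmetric, $t_{-k}=-t_k$, and we write $T=t_K$. The valence state $\omega\in\{-1,1\}$ is uniformly distributed. The \emph{better candidate} is $R$ if $\omega=1$ and $L$ otherwise. If $R$ rather than $L$ is \emph{elected}, voter $k$ gains $v_k+\omega$, where $v_k$ is her differential valuation of their policies. At a symmetric policy profile $(-a,a)$ with $a\ge0$,
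\[
v_k=2\sgn(t_k)\min\{a,|t_k|\}.
\]
We call $k$ a \emph{centrist} if $v_k=0$ and a \emph{partisan} otherwise.

Let $d_k=1$ denote a vote for $R$ and $d_k=-1$ a vote for $L$. The margin is $M=\sum_kd_k$, and the better candidate's \emph{lead} is $m=\omega M$. Candidate $R$ wins with probability $W(M)$. The tally is \emph{exact} if $W(M)=\one\{M>0\}$ and \emph{noisy} if $W(M)=\Phi(M/\sigma)$. Here $\Phi$ is the standard normal distribution function, and $\phi$ will denote its density. Voter $k$'s influence on the outcome is
\[
\pi_k=W(M-d_k+1)-W(M-d_k-1).
\]
With an exact tally, $\pi_k$ is the indicator that she is pivotal.

A \emph{design} consists of finite signal sets $\mathcal Z_k$, a joint distribution of $(z_k)_k$ in each state, and an \emph{endorsement} $d_k(z)\in\{-1,1\}$ for each $z\in\mathcal Z_k$. Voter $k$ can either ignore her signal or absorb it fully at cost $\lambda I_k$, where
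\[
I_k=\E\big[h\big(\E[\omega\mid z_k]\big)\big].
\]
The infomediary's profit is total attention, $\sum_kI_k$. The following assumption is taken from HLS and maintained throughout. Its last part says that full revelation is not worth its cost.

\begin{assm}\label{assm_h}
The function $h:[-1,1]\to\mathbb R_+$ is even, continuous, strictly convex, and twice differentiable on $(-1,1)$. Moreover, $h(0)=0$ and $\lambda h(1)>1/2$.
\end{assm}

The timing is also that of HLS. The infomediary announces a design to the voters, who privately decide whether to consume. Candidates choose policies without observing these moves. Voters then see the policies and their own signals, and they vote.

Fix $(-a,a)$ and suppose that everyone else follows the endorsements. Voter $k$'s gains from following hers, relative to always voting $L$ and to always voting $R$, are respectively
\[
V_k^R=\E\big[\pi_k(v_k+\omega)\one\{d_k=1\}\big],\qquad
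V_k^L=-\E\big[\pi_k(v_k+\omega)\one\{d_k=-1\}\big].
\]

\begin{defn}
A design is \emph{feasible} if consuming and obeying is an equilibrium among the voters, i.e., for all $k$ and $z\in\mathcal Z_k$,
\begin{align}
d_k(z)\,\E\big[\pi_k(v_k+\omega)\one\{z_k=z\}\big]&\ge0,\tag{OB}\label{OB}\\
A_k:=\min\{V_k^R,V_k^L\}&\ge\lambda I_k.\tag{PC}\label{PC}
\end{align}
It is \emph{optimal} if it maximizes total attention among feasible designs.
\end{defn}

\subsection{Model discussion}

\paragraph{Equilibrium selection} Requiring everyone to consume loses nothing. A voter who tunes out is a voter with a null signal, and randomization over consumption or votes can be built into the signals. As usual in information design, the designer selects the equilibrium, and \eqref{OB} is the obedience condition of Bergemann and Morris (2016). Voting games have other equilibria, and we do not claim unique implementation.

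\paragraph{Attention cost} As in HLS, a voter pays for what she learns about the state. She does not pay separately for what her feed reveals about other feeds. Section~\ref{sec_ext} examines the alternative.

\section{Analysis}\label{sec_analysis}

The tally is exact in Sections~\ref{sec_signals} and~\ref{sec_policies}, and noisy in Section~\ref{sec_noise}.

\subsection{Optimal signals}\label{sec_signals}

Fix $\varepsilon\in(0,1/4]$ with $\lambda h(3\varepsilon)\le1/8$. The next assumption says that preferences are moderate and that the electorate is not too small.

\begin{assm}\label{assm_size}
$T\le1/4$ and $n>1/\varepsilon$.
\end{assm}

The first part gives $|v_k|\le1/2$. It is implied by the parameter restrictions that HLS impose under quadratic cost. Under that cost, the second part holds for a suitable $\varepsilon$ once $n>\max\{4,9\sqrt\lambda\}$.

\paragraph{Cliffhangers} Our first theorem describes all optimal designs, including asymmetric ones.

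\begin{thm}\label{thm_cliff}
Suppose that the tally is exact and Assumption~\ref{assm_size} holds. For every $a\ge0$ an optimal design exists, and every optimal design has the following properties.
\begin{enumerate}[(i)]
\item With probability one, the better candidate wins by exactly one vote.
\item Every partisan votes against the candidate whose policy she prefers with probability greater than $1/2$.
\item There is a cutoff $s^*$ such that voter $k$ votes for the better candidate with probability at least $(1+\varepsilon)/2$ if $|v_k|<s^*$, and at most $(1-\varepsilon)/2$ if $|v_k|>s^*$.
\end{enumerate}
\end{thm}

News is useful to a voter only when it places her in a bare majority for the better candidate. Each state offers at most $K+1$ such places, and the infomediary's problem is to allocate them. If voter $k$ holds a place with probability $x$ in state $1$ and $y$ in state $-1$, she will bear an attention cost of up to
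\begin{equation}\label{eq_alpha}
\alpha_k(x,y)=\tfrac12\min\{(1+v_k)x,\ (1-v_k)y\}.
\end{equation}
A right-leaning voter gains little each time she helps to elect $L$. To keep her from simply voting $R$, the infomediary must give her that role often, which explains Part (ii). Places yield more attention when given to moderates, which explains Part (iii). Voters beyond the cutoff are misled more often than not, and they supply the losing side.

Part (i) is not immediate, because a voter who is in the majority very often, or very rarely, learns a lot about the state and may find her signal too costly. Occasional landslides could offset that information and allow a better allocation of places in the remaining elections. The proof computes the shadow price of a place and shows that this never pays when $|v_k|\le1/2$.

\paragraph{Attention} The next theorem measures what correlation is worth to the infomediary. Write $\overline{v^2}=n^{-1}\sum_kv_k^2\le1/4$.

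\begin{thm}\label{thm_attention}
Under the hypotheses of Theorem~\ref{thm_cliff}, the following hold.
\begin{enumerate}[(i)]
\item Optimal total attention lies between $(1-\overline{v^2})(n+1)/(4\lambda)$ and $(n+1)/(4\lambda)$.
\item Any feasible design whose signals are independent conditional on $\omega$ attracts total attention of at most $9/(4\lambda)$.
\end{enumerate}
\end{thm}

Conditional independence, the baseline case in HLS, thus earns a fraction $O(1/n)$ of the optimal profit.

To compare with expressive voting, let $\mu^e\in(0,1)$ be the positive root of $\lambda h(\mu)=\mu/2$. An expressive voter whose posterior mean is $\mu$ consumes only if $\lambda h(\E|\mu|)\le\lambda I\le\E|\mu|/2$, so she pays attention of at most $\mu^e/(2\lambda)$. Instrumental voters pay more than $3/(16\lambda)$ on average. They are therefore more attentive whenever $\mu^e\le3/8$, however large the electorate is.

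\begin{example}\label{ex}
Let $h(\mu)=\mu^2$ and $a=0$. One optimal design endorses the better candidate to $K+1$ voters drawn uniformly at random, and his rival to the rest. An endorsement moves a voter's posterior mean by only $1/n$, yet following it is worth $(n+1)/(4n)$ to her. The infomediary collects this surplus by bundling the endorsement with a further noisy report on valence, which takes attention and changes no vote. Per capita attention is $(1+1/n)/(4\lambda)$, against $1/(4\lambda^2)$ under expressive voting. \hfill$\diamondsuit$
\end{example}

\subsection{Equilibrium policies}\label{sec_policies}

In HLS, polarization persists because a candidate who moves toward his rival fails to change how people vote. We use the same criterion, so that moves toward the center are never deterred by a switch to another voting equilibrium.

\begin{defn}
A profile $(-a,a)$ arises in an \emph{obedient equilibrium} if there are an optimal design for it and a voting equilibrium after each unilateral policy deviation such that (i) no deviation raises the deviator's winning probability, and (ii) voters keep following their endorsements after every deviation to a policy in $[-a,a]$.
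\end{defn}

\begin{thm}\label{thm_policy}
Under the hypotheses of Theorem~\ref{thm_cliff}, $(-a,a)$ arises in an obedient equilibrium if and only if $a\le1-T$. In that case, under any optimal design, obedience remains a voting equilibrium after every deviation to a policy $a'$ with $|a'|\le1-T$.
\end{thm}

In the language of HLS, the disciplining voter is the most extreme member of the deviator's base, and her policy latitude is the one she would have under full information. In their quadratic example with no centrist majority, polarization is $1/(2\lambda)-3T$ and falls as attention becomes more costly. Here it depends on neither $\lambda$ nor $h$.

The value $1-T$ is also within $T$ of the most that any information structure could support with undominated voting. Indeed, if $a>1$, a candidate who moves to zero is preferred in both states by the $K+1$ voters from the median to his own end of the spectrum.

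\subsection{Noisy tallies}\label{sec_noise}

We now let the tally be noisy, for instance because some citizens are beyond the infomediary's reach. Fix $h$, $\lambda$, and $a\ge0$, and consider a sequence of electorates with $n\to\infty$. Let $n_0$ be the number of centrists. The following replaces Assumption~\ref{assm_size}.

\begin{assm}\label{assm_noise}
(i) $\sigma\to\infty$ and $\sigma/n\to0$. (ii) There are constants $q,s>0$ such that $n_0\ge qn$ and every partisan has $|v_k|\ge s$.
\end{assm}

Part (ii) holds if, as in HLS, there are finitely many types and the median type has a positive population share. A sequence of feasible designs is \emph{asymptotically optimal} if the ratio of its total attention to the supremum tends to one.

\begin{thm}\label{thm_noise}
Suppose that the tally is noisy and Assumption~\ref{assm_noise} holds.
\begin{enumerate}[(i)]
\item The supremum of total attention is $(1+o(1))\,(1+n_0/\sigma^2)\,\phi(1)/\lambda$.
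\item Along every asymptotically optimal sequence, $m/\sigma\to1$ in probability, and the better candidate's winning probability tends to $\Phi(1)\approx0.841$.
\item For every $r>0$, there are feasible designs along which his winning probability tends to $\Phi(r)$.
\item If $a>0$, then along every asymptotically optimal sequence, for large $n$, obedience is not a voting equilibrium after one of the candidates moves to zero.
\end{enumerate}
\end{thm}

Suppose that the lead is $r\sigma$. Each voter's influence is then about $2\phi(r)/\sigma$, and her endorsement is useful for two reasons. First, correct endorsements outnumber wrong ones by $r\sigma$. Second, a voter with a correct endorsement faces a slightly closer race among the others than one with a wrong endorsement, so her influence is larger by a fraction of about $2r/\sigma$. Summed over voters, these effects are worth $r\phi(r)$ and $(n_0/\sigma^2)\,r\phi(r)$. Both peak at $r=1$, which is why the answer does not depend on which one dominates.

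Noise thus separates the infomediary's interest from that of the electorate. With an exact tally, a race can be both close and certain. With noise, the infomediary accepts the wrong winner about one time in six in order to keep votes influential. Per capita attention now vanishes, at the rate $1/\sigma^2+1/n$. Part (iv) shows that Theorem~\ref{thm_policy} relies on a precise tally.

\section{Extensions}\label{sec_ext}

Both extensions take $a=0$, so that all voters are centrists.

\paragraph{Expressive voters with a small stake in the outcome} Let voter $k$ earn $\omega$ from voting for $R$, as in HLS, and a further $\theta\omega$ if $R$ wins, where $\theta\in(0,1]$ is fixed. This replaces $\pi_k$ by $1+\theta\pi_k$ in \eqref{OB} and \eqref{PC}. Let $\mu^\theta\in(0,1)$ solve $\lambda h(\mu)=\mu/2+\theta(1-\mu)/4$.

\begin{prop}\label{prop_mixed}
Let $a=0$. In each of the following cases, optimal designs exist for large $n$, and all of them have the stated property.
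\begin{enumerate}[(i)]
\item With an exact tally, the better candidate wins either by one vote or unanimously. The probability of a one-vote win tends to $1-\mu^\theta$.
\item With a noisy tally satisfying Assumption~\ref{assm_noise}(i), for every $\eta\in(0,1)$,
\[
\Pr(|m/\sigma-1|<\eta)\to1-\mu^e\quad\text{and}\quad\Pr(m/n>1-\eta)\to\mu^e.
\]
The worse candidate wins with probability tending to $(1-\mu^e)(1-\Phi(1))$.
\end{enumerate}
\end{prop}

These optima are attained by plain binary endorsements, with nothing bundled. In Part (ii), each such feed converges to the centrist's signal in HLS. Drawn independently given the state, the same feeds would elect the better candidate with probability tending to one. The loss is entirely due to correlation, so an audit that examines one feed at a time cannot detect it.

\paragraph{Costly information about other feeds} Following Denti (2023), redefine $I_k$ as the mutual information between $z_k$ and $(\omega,z_{-k})$, and return to purely instrumental voting. The design in Example~\ref{ex} becomes expensive, because the state and the other endorsements determine one's own. But the infomediary can blur the lead over a bounded range.

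\begin{prop}\label{prop_mi}
Let $a=0$ and let the tally be exact. With this attention cost, for every $\lambda>0$ there is $c>0$ such that, for large $n$, some feasible design attracts total attention of at least $cn$. Under any such design, the election is decided by one vote with probability at least $\lambda c$.
\end{prop}

\section{Related literature}\label{sec_lit}

\paragraph{Attention-maximizing intermediaries} The infomediary, its objective, and the link from obedience to polarization are due to HLS, whose online appendix treats general but exogenous joint distributions. H\'ebert and Zhong (2022) study engagement maximization with a single user. Li and Hu (2020) study electoral selection when voters aggregate information themselves. Our subject is the payoff externality among users, which gives the infomediary a reason to correlate their feeds.

\paragraph{Selling information to voters} The closest work concerns proxy advisors. Malenko and Malenko (2019) study a monopolist who sells a common signal to strategic shareholders. Malenko, Malenko, and Spatt (2025) let the advisor design a public recommendation and a subscriber report. They show that it biases the recommendation against the more likely alternative in order to create controversy. The idea that an information seller wants a close vote is theirs. We optimize over all joint distributions of individual signals. This yields a one-vote margin with certainty and a profit linear in $n$ under an exact tally, and a sharp limit for accuracy under a noisy one.

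\paragraph{Information in elections} Conditioning on being pivotal is central to Austen-Smith and Banks (1996) and Feddersen and Pesendorfer (1997). Persico (2004) and Martinelli (2006) study the acquisition of conditionally independent signals, and Theorem~\ref{thm_attention}(ii) is a version of the rational ignorance familiar from that literature. Gershkov and Szentes (2009) encourage acquisition by designing the decision procedure, which our infomediary cannot do.

Pogorelskiy (2014) shows that correlated equilibria can keep voters pivotal and sustain high turnout when voting is costly. Chan, Gupta, Li, and Wang (2019) use randomly drawn winning coalitions to persuade strategic voters on behalf of a biased sender. We use related devices, but our designer is indifferent about the winner and is paid in attention. Finally, the constant $\Phi(1)$ also arises from maximizing $r\phi(r)$ in the study of optimal training difficulty by Wilson, Shenhav, Straccia, and Cohen (2019).

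\section{Concluding remarks}\label{sec_conc}

An infomediary with no political preferences still has preferences over elections, because a close race raises the demand for news. Its instrument is the correlation between feeds. This suggests that audits of personalized news should measure how endorsements co-move across users, in addition to the slant and accuracy of each feed.

We have not solved the exact-tally problem for strong partisans or asymmetric electorates, nor the extensions at divergent platforms. We also do not know how much attention the infomediary can secure when voters coordinate against it.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Austen-Smith, D., and J. S. Banks (1996): ``Information aggregation, rationality, and the Condorcet jury theorem,'' \emph{American Political Science Review}, 90, 34--45.
\item Bergemann, D., and S. Morris (2016): ``Bayes correlated equilibrium and the comparison of information structures in games,'' \emph{Theoretical Economics}, 11, 487--522.
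\item Chan, J., S. Gupta, F. Li, and Y. Wang (2019): ``Pivotal persuasion,'' \emph{Journal of Economic Theory}, 180, 178--202.
\item Darroch, J. N. (1964): ``On the distribution of the number of successes in independent trials,'' \emph{Annals of Mathematical Statistics}, 35, 1317--1321.
\item Denti, T. (2023): ``Unrestricted information acquisition,'' \emph{Theoretical Economics}, 18, 1101--1140.
\item Downs, A. (1957): \emph{An Economic Theory of Democracy}. Harper, New York.
\item Feddersen, T., and W. Pesendorfer (1997): ``Voting behavior and information aggregation in elections with private information,'' \emph{Econometrica}, 65, 1029--1058.
\item H\'ebert, B., and W. Zhong (2022): ``Engagement maximization,'' arXiv:2207.00685.
\item Hu, L., A. Li, and I. Segal (2023): ``The politics of personalized news aggregation,'' \emph{Journal of Political Economy Microeconomics}, 1, 463--505; arXiv:1910.11405.
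\item Kamenica, E., and M. Gentzkow (2011): ``Bayesian persuasion,'' \emph{American Economic Review}, 101, 2590--2615.
\item Li, A., and L. Hu (2020): ``Electoral accountability and selection with personalized information aggregation,'' arXiv:2009.03761.
\item Malenko, A., and N. Malenko (2019): ``Proxy advisory firms: The economics of selling information to voters,'' \emph{Journal of Finance}, 74, 2441--2490.
\item Malenko, A., N. Malenko, and C. Spatt (2025): ``Creating controversy in proxy voting advice,'' \emph{Journal of Finance}, 80, 2303--2354.
\item Martinelli, C. (2006): ``Would rational voters acquire costly information?'' \emph{Journal of Economic Theory}, 129, 225--251.
\item Persico, N. (2004): ``Committee design with endogenous information,'' \emph{Review of Economic Studies}, 71, 165--191.
\item Pogorelskiy, K. (2014): ``Correlated equilibria in voter turnout games,'' working paper, California Institute of Technology.
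\item Wilson, R. C., A. Shenhav, M. Straccia, and J. D. Cohen (2019): ``The eighty five percent rule for optimal learning,'' \emph{Nature Communications}, 10, 4646.
\end{list}

\appendix
\section{Proofs}

\subsection{Proofs for Sections~\ref{sec_signals} and~\ref{sec_policies}}

Write $x_k=\Pr(d_k=1\mid\omega=1)$, $y_k=\Pr(d_k=-1\mid\omega=-1)$, and $S_k=x_k+y_k$. Voter $k$ votes for the better candidate with probability $S_k/2$. An endorsement with accuracies $(x,y)$, consumed on its own, takes attention
\[
J(x,y)=p\,h\Big(\frac bp\Big)+(1-p)\,h\Big(\frac b{1-p}\Big),\qquad p=\frac{1+x-y}2,\quad b=\frac{x+y-1}2,
\]
where a term with zero weight is zero. As a sum of perspectives of $h$, the function $J$ is convex and continuous on $[0,1]^2$. It satisfies $J(x,y)=J(y,x)$ and vanishes exactly when $x+y=1$. By Jensen's inequality, $I_k\ge J(x_k,y_k)$ in every design.

\paragraph{Proof of Theorem~\ref{thm_cliff} and Theorem~\ref{thm_attention}(i)}
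With $\alpha_k$ as in \eqref{eq_alpha}, the set $F_k=\{(x,y)\in[0,1]^2:\lambda J(x,y)\le\alpha_k(x,y)\}$ is compact and convex. Consider the program
\begin{equation}\label{eq_program}
U^*=\max\Big\{\sum_k\alpha_k(x_k,y_k):\ (x_k,y_k)\in F_k\ \ \forall k,\quad\sum_kS_k=n+1\Big\}.
\end{equation}

\subparagraph{Step 1.} Bound the value and the multiplier of \eqref{eq_program}.

Let $w_k=(1-v_k^2)/4\in[3/16,1/4]$. Averaging the two terms in \eqref{eq_alpha} with weights $(1-v_k)/2$ and $(1+v_k)/2$ gives
\begin{equation}\label{eq_ray}
\alpha_k(x,y)\le w_k(x+y),
\end{equation}
with equality at $o_k(S)=\frac S2(1-v_k,1+v_k)$. If $|S-1|\le\varepsilon$, then $o_k(S)\in[0,1]^2$, and at this point $\min\{p,1-p\}\ge3/16$ and $|b|\le\varepsilon/2$. Hence $\lambda J\le\lambda h(3\varepsilon)\le1/8<9/64\le w_kS$, so $o_k(S)\in F_k$. Taking $S=1+1/n$ for all voters shows that \eqref{eq_program} has a solution and that
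\begin{equation}\label{eq_bounds}
(1-\overline{v^2})(n+1)/4\le U^*\le(n+1)/4.
\end{equation}

The value of \eqref{eq_program} is concave in the right-hand side of its equality constraint. It is finite on $[n(1-\varepsilon),n(1+\varepsilon)]$, whose interior contains $n+1$. Let $\nu$ be a supergradient at $n+1$, and let $\Gamma_k=\max_{F_k}[\alpha_k(x,y)-\nu(x+y)]$. Then
\begin{equation}\label{eq_dual}
U^*=\sum_k\Gamma_k+\nu(n+1),
\end{equation}
and every solution attains each $\Gamma_k$. Comparing with $o_k(1\pm\varepsilon)$ and using \eqref{eq_ray}, we see that every solution satisfies
\begin{equation}\label{eq_cutoff}
S_k\ge1+\varepsilon\ \text{ if }w_k>\nu,\qquad S_k\le1-\varepsilon\ \text{ if }w_k<\nu.
\end{equation}
The average of the $S_k$ is $1+1/n\in(1,1+\varepsilon)$. Therefore $3/16\le\nu\le1/4$.

\subparagraph{Step 2.} Show that every feasible design satisfies
\begin{equation}\label{eq_key}
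\lambda\sum_kI_k\le\sum_kA_k\le U^*-\nu\delta,\qquad\text{where }\delta=\Pr(m\ne1).
\end{equation}

The first inequality is \eqref{PC}. We prove the second for every law of $(\omega,(d_k)_k)$ with uniform $\omega$ that satisfies $\lambda J(x_k,y_k)\le A_k$ for all $k$. Call such a law \emph{admissible}. Every feasible design induces one.

The mirror map $(\omega,(d_k)_k)\mapsto(-\omega,(-d_{-k})_k)$ preserves $m$, exchanges $x_k$ with $y_{-k}$, and exchanges $V_k^R$ with $V_{-k}^L$. It thus preserves admissibility and $\sum_kA_k$. Each $A_k$ is concave in the law and $J$ is convex. Averaging a law with its mirror image therefore preserves admissibility and $\delta$, and weakly raises $\sum_kA_k$. So we may assume that $\Pr(m\ne1\mid\omega)=\delta$ in both states.

Let $c_k^{\pm}=\Pr(m=1,\,d_k=\omega\mid\omega=\pm1)$. Then $\sum_k(c_k^++c_k^-)=(n+1)(1-\delta)$, and
\[
(x_k,y_k)=(c_k^+,c_k^-)+(\Delta_k^+,\Delta_k^-)\quad\text{with }\Delta_k^\pm\in[0,\delta].
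\]
Pivotal votes for the worse candidate contribute negatively to $V_k^R$ and $V_k^L$. Dropping them and then using $|v_k|\le1/2$ gives
\[
A_k\le\alpha_k(c_k^+,c_k^-)\le\alpha_k(x_k,y_k)-\tfrac14\min\{\Delta_k^+,\Delta_k^-\}.
\]
In particular $(x_k,y_k)\in F_k$, so $\alpha_k(x_k,y_k)\le\Gamma_k+\nu S_k$. Since $0<\nu\le1/4$,
\[
A_k\le\Gamma_k+\nu(c_k^++c_k^-)+\nu\max\{\Delta_k^+,\Delta_k^-\}\le\Gamma_k+\nu(c_k^++c_k^-)+\nu\delta.
\]
Summing over $k$ and using \eqref{eq_dual} yields $\sum_kA_k\le U^*-\nu(n+1)\delta+\nu n\delta=U^*-\nu\delta$.

\subparagraph{Step 3.} Construct a feasible design with $\lambda\sum_kI_k=U^*$.

Take a solution of \eqref{eq_program} and average it with its mirror image $(y_{-k},x_{-k})_k$. The result is a solution with $\sum_kx_k=\sum_ky_k=K+1$. The extreme points of $\{x\in[0,1]^n:\sum_kx_k=K+1\}$ are the indicators of sets of size $K+1$. We can therefore draw a set of $K+1$ voters with inclusion probabilities $(x_k)_k$ in state $1$ and $(y_k)_k$ in state $-1$. Endorse the better candidate to this set and his rival to the others. A voter is pivotal exactly when her endorsement is correct, so $A_k=\alpha_k(x_k,y_k)$.

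Now add to voter $k$'s signal a binary report that equals $\omega$ with probability $\tau_k$, with errors independent of everything else. Keep her endorsement unchanged. As $\tau_k$ rises from $1/2$ to $1$, the cost $\lambda I_k$ moves continuously from $\lambda J(x_k,y_k)\le A_k$ to $\lambda h(1)>1/2\ge A_k$. Choose $\tau_k$ so that $\lambda I_k=A_k$. Condition \eqref{OB} holds because $\pi_k=1$ implies $d_k=\omega$, and $|v_k|<1$.

\subparagraph{Step 4.} Derive the stated properties.

By Steps 2 and 3, optimal total attention is $U^*/\lambda$, and every optimal design has $\delta=0$. This proves Theorem~\ref{thm_cliff}(i) and, with \eqref{eq_bounds}, Theorem~\ref{thm_attention}(i). When $\delta=0$, we have $\sum_kS_k=n+1$ and $A_k=\alpha_k(x_k,y_k)$. So the accuracies of any optimal design solve \eqref{eq_program}. Part (iii) follows from \eqref{eq_cutoff}, with $s^*=\sqrt{1-4\nu}$.

For Part (ii), let $v_k>0$; the other case is symmetric. The voter chooses $R$ with probability $(1+x_k-y_k)/2$, so we must show that $x_k<y_k$. If $x_k>y_k$, moving to $(S_k/2,S_k/2)$ weakly lowers $J$ and strictly raises $\alpha_k$, which contradicts optimality in \eqref{eq_program}. If $x_k=y_k$, then $0<x_k<1$, because $(0,0)$ and $(1,1)$ are not in $F_k$. Along $(x_k-\eta,y_k+\eta)$, the function $J$ is even and differentiable at $\eta=0$, so it changes by $o(\eta)$. For small $\eta>0$, $\alpha_k$ rises by $(1-v_k)\eta/2$. This is again a feasible improvement. \qed

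\paragraph{Proof of Theorem~\ref{thm_attention}(ii)}
Let $\rho_k^\pm=(1\pm v_k)\E[\pi_k\mid\omega=\pm1]$. Conditional independence gives
\[
2V_k^R=\rho_k^+x_k-\rho_k^-(1-y_k),\qquad 2V_k^L=\rho_k^-y_k-\rho_k^+(1-x_k).
\]
Using the first expression if $\rho_k^+\le\rho_k^-$ and the second otherwise, we obtain
\begin{equation}\label{eq_indep}
2A_k\le\min\{\rho_k^+,\rho_k^-\}\,(S_k-1).
\end{equation}
If $S_k<1$, then $A_k\le0<\lambda J(x_k,y_k)$, contrary to \eqref{PC}. So $S_k\ge1$ for all $k$. Let $X=\sum_k(S_k-1)$. If $X\le3$, then \eqref{eq_indep} and $\rho_k^\pm\le3/2$ give $\sum_kA_k\le9/4$.

Suppose that $X>3$. In one of the states, the expected number of correct votes is at least $(n+X)/2$. In that state, the number $Y$ of correct votes among voters other than $k$ has $\E Y\ge K+(X-1)/2$. A sum of independent Bernoulli variables is unimodal, with a mode at the floor or the ceiling of its mean (Darroch, 1964). Its probabilities are thus nondecreasing up to $\lfloor\E Y\rfloor$, and
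\[
\Pr(Y=K)\le\frac1{\lfloor\E Y\rfloor-K+1}\le\frac2{X-1}.
\]
Hence $\min\{\rho_k^+,\rho_k^-\}\le3/(X-1)$, and $\sum_kA_k\le3X/(2(X-1))\le9/4$. In both cases, \eqref{PC} completes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm_policy}}
Fix an optimal design for $(-a,a)$. We first show that $x_k,y_k>0$. Otherwise $\alpha_k(x_k,y_k)=0$, so $J(x_k,y_k)=0$ and $S_k=1$. Replacing $(x_k,y_k)$ by $o_k(1)$ would then improve on a solution of \eqref{eq_program}.

Each voter is thus pivotal with positive probability after either endorsement, and only when it is correct. If a deviation changes the differential valuations to $(v_k')_k$, obedience therefore remains a voting equilibrium if and only if $|v_k'|\le1$ for all $k$.

If $a>1-T$, then $T\in[-a,a]$. A deviation by $R$ to $T$ gives $v_K'=a+T>1$, so obedience fails. If $a\le1-T$ and $|a'|\le1-T$, then $v_k'$ is a difference of two distances in $[0,1]$. Obedience persists, and each candidate still wins with probability $1/2$. After a deviation with $|a'|>1-T$, let everyone vote for the deviator's rival. This is a voting equilibrium because nobody is pivotal. \qed

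\subsection{Proofs for Sections~\ref{sec_noise} and~\ref{sec_ext}}

For either tally, define
\begin{gather*}
P(M)=\tfrac12[W(M+2)-W(M-2)],\qquad D(M)=W(M)-\tfrac12[W(M+2)+W(M-2)],\\
g(m)=\tfrac12[mP(m)+n_0D(m)].
\end{gather*}
On the odd integers, $P$ is even, $D$ is odd, and $\pi_k=P(M)+d_kD(M)$. Let $e_k=\sgn v_k$ and
\[
B_k=\tfrac12\E[\pi_k(v_k+\omega)(d_k-e_k)].
\]
Thus $B_k$ equals $V_k^R$, $(V_k^R+V_k^L)/2$, or $V_k^L$ according as $v_k$ is negative, zero, or positive. In each case $A_k\le B_k$.

Let $C$ be the set of partisans with $d_k=-e_k$. We have $\sum_k(d_k-e_k)=M$ and $\sum_kd_k(d_k-e_k)=n_0+2|C|$. Hence
\begin{equation}\label{eq_identity}
\sum_kB_k=\E\Big[g(m)+\sum_{k\in C}\big(D(m)-|v_k|\pi_k\big)\Big].
\end{equation}

Let $\psi(r)=r\phi(r)$ and $N=1+n_0/\sigma^2$. The function $\psi$ is uniformly continuous, vanishes at infinity, and has its unique maximum $\phi(1)$ at $r=1$.

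\begin{lem}\label{lem_approx}
With a noisy tally and $\sigma\to\infty$, uniformly in $m$,
\[
D(m)=2\sigma^{-2}[\psi(m/\sigma)+o(1)]\quad\text{and}\quad g(m)=N[\psi(m/\sigma)+o(1)].
\]
\end{lem}

\begin{proof}
Put $r=m/\sigma$ and $\eta=2/\sigma$. Since $\Phi''=-\psi$,
\[
\frac{mP(m)}2=\frac1{2\eta}\int_{-\eta}^{\eta}[\psi(r+u)-u\phi(r+u)]\,du,\qquad
\frac{\sigma^2D(m)}2=\int_{-\eta}^{\eta}\frac{\eta-|u|}{\eta^2}\,\psi(r+u)\,du.
\]
Both expressions converge to $\psi(r)$ uniformly as $\eta\to0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm_noise}} We proceed in three steps.

\subparagraph{Step 1.} Show that, uniformly over feasible designs,
\begin{equation}\label{eq_upper}
\lambda\sum_kI_k\le\sum_kB_k\le N\big(\E[\psi(m/\sigma)]+o(1)\big).
\end{equation}

By \eqref{eq_identity}, Lemma~\ref{lem_approx}, and $|C|\le n\le n_0/q$, it suffices to bound $|D|-s(P-|D|)$ above by $o(\sigma^{-2})$, uniformly in $M$. By symmetry, take $M\ge1$. Then $P+|D|=W(M)-W(M-2)$ and $P-|D|=W(M+2)-W(M)$. Comparing the normal densities on the two intervals gives
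\[
\frac{P+|D|}{P-|D|}\le\exp\Big(\frac{2M+2}{\sigma^2}\Big).
\]
Let $c=\frac12\log(1+2s)$. If $M+1\le c\sigma^2$, the ratio is at most $1+2s$, which means that $|D|\le s(P-|D|)$. Otherwise, $|D|\le1-W(M-2)\le1-\Phi(c\sigma-3/\sigma)=o(\sigma^{-2})$.

\subparagraph{Step 2.} For fixed $r>0$, construct feasible designs with $m/\sigma\to r$ in probability and $\lambda\sum_kI_k=N(\psi(r)+o(1))$.

Partisans receive null signals and vote $e_k$, so their votes cancel. Note that $n_0$ is odd. Let $m_r$ be an odd integer nearest to $r\sigma$; for large $n$, $0<m_r<n_0$. With probability $\kappa$, independently of the state, all centrists receive special messages that reveal the state and endorse the better candidate. Otherwise they receive ordinary endorsements, generated as follows. Draw, independently of the state,
\[
m=m_r\ \text{ with probability }\frac{n_0}{n_0+m_r},\qquad m=-n_0\ \text{ with probability }\frac{m_r}{n_0+m_r}.
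\]
Endorse the better candidate to a uniformly random set of $(n_0+m)/2$ centrists, and his rival to the other centrists.

This lottery has mean zero, so an ordinary endorsement is uninformative about $\omega$. Each centrist therefore has $I_k=\kappa h(1)$. Let $\bar g$ be the mean of $g(m)$ under the lottery. Since $m_r/n_0\to0$, Lemma~\ref{lem_approx} gives $\bar g=N(\psi(r)+o(1))>0$. Choose $\kappa\in(0,1)$ to solve
\[
\lambda\kappa h(1)=(1-\kappa)\,\bar g/n_0.
\]
Because $N/n_0\to0$, we have $\kappa\to0$. So total attention and the lead behave as claimed.

It remains to check feasibility. The design is symmetric across centrists and across states. By \eqref{eq_identity}, applied to the lottery, a centrist's two ordinary endorsements contribute $(1-\kappa)\bar g/n_0>0$ to $V_k^R$ and $V_k^L$ respectively. The special messages contribute nonnegative amounts. Hence \eqref{OB} and \eqref{PC} hold for centrists. For a partisan, the independence of $m$ and $\omega$ gives
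\[
e_k\E[\pi_k(v_k+\omega)]=|v_k|\,\E[\pi_k]+\E[D(m)].
\]
This is positive for large $n$, since $\E[D(m)]=2\sigma^{-2}(\psi(r)+o(1))$. So \eqref{OB} holds for her, and \eqref{PC} holds with $A_k=I_k=0$.

\subparagraph{Step 3.} Conclude.

The better candidate wins with probability $\E[\Phi(m/\sigma)]$, so Step 2 proves Part (iii). Steps 1 and 2 with $r=1$ prove Part (i). Along an asymptotically optimal sequence, \eqref{eq_upper} forces $\E[\psi(m/\sigma)]\to\psi(1)$. Outside any neighborhood of $1$, $\psi$ is bounded away from its maximum. Hence $m/\sigma\to1$ in probability, which is Part (ii).

For Part (iv), suppose that along a subsequence obedience survives each candidate's move to zero. Since $a>0$, centrists have $t_k=0$, and the two moves change their valuation to $a$ and $-a$. Summing \eqref{OB} over realizations gives $V_k^L\ge a\E[\pi_k\one\{d_k=-1\}]$ and $V_k^R\ge a\E[\pi_k\one\{d_k=1\}]$. Thus $B_k\ge a\E[\pi_k]/2$ for centrists, while $B_k\ge0$ for partisans. Also $\pi_k\ge(2/\sigma)\phi((|m|+2)/\sigma)$. Part (ii) and \eqref{eq_upper} now yield
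\[
a\le(1+o(1))\,N\sigma/n_0=(1+o(1))(\sigma/n_0+1/\sigma)\to0,
\]
a contradiction. \qed

\paragraph{Proof of Proposition~\ref{prop_mixed}}
Here $n_0=n$. We concavify over the lead, in the manner of Kamenica and Gentzkow (2011). Let $\hat g$ be the smallest concave function on $[-n,n]$ that dominates $g$ at the odd integers, and put $G(\mu)=\mu/2+\theta\hat g(n\mu)/n$.

\subparagraph{Step 1.} Reduce the problem to the law of $m$.

For a feasible design, let $\mu=\E[m]/n$. Jensen's inequality gives $I_k\ge h(\E[\omega d_k])$. Averaging over voters, and then using \eqref{PC} and \eqref{eq_identity}, we get
\[
\lambda h(\mu)\le\frac\lambda n\sum_kI_k\le\frac\mu2+\frac\theta n\E[g(m)]\le G(\mu).
\]
Let $\mu_n$ be the largest $\mu\in[-1,1]$ with $\lambda h(\mu)\le G(\mu)$. It exists because $G(0)\ge0$. We verify below that, for large $n$, $G$ is strictly increasing and $\mu_n<1$, so that $\lambda h(\mu_n)=G(\mu_n)$. Per capita attention is then at most $h(\mu_n)$, and equality requires
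\begin{equation}\label{eq_cav}
\E[m]=n\mu_n\quad\text{and}\quad\E[g(m)]=\hat g(n\mu_n).
\end{equation}

Conversely, draw $m$ independently of $\omega$ from a law satisfying \eqref{eq_cav}. Endorse the better candidate to $(n+m)/2$ uniformly chosen voters and his rival to the rest. Each voter has posterior mean $\pm\mu_n$, and $V_k^R=V_k^L=G(\mu_n)=\lambda I_k$. This design is feasible and attains the bound. So optimal designs exist, and all of them satisfy \eqref{eq_cav}.

\subparagraph{Step 2.} Treat the exact tally.

We have $g(\pm1)=\pm(n+1)/4$ and $g=0$ at the other odd integers. The line $(n+1)(n-m)/(4(n-1))$ dominates $g$ and touches it only at $m=1$ and $m=n$. It therefore equals $\hat g$ on $[1,n]$. For $n\ge5$, the concave function $G$ has positive slope on its last segment, so it is strictly increasing. Moreover, $G(\mu)\to\mu/2+\theta(1-\mu)/4$ uniformly on compact subsets of $(0,1]$, so $\mu_n\to\mu^\theta$. For large $n$, \eqref{eq_cav} forces $m\in\{1,n\}$, with $\Pr(m=1)=n(1-\mu_n)/(n-1)\to1-\mu^\theta$.

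\subparagraph{Step 3.} Treat the noisy tally.

By Lemma~\ref{lem_approx}, $\max|g|=O(N)=o(n)$. Thus $G(\mu)\to\mu/2$ uniformly, and $\mu_n\to\mu^e$. The smallest slope of $\hat g$ is $\min_{m<n}[g(n)-g(m)]/(n-m)$, where $g(n)\ge0$. For $m\le n/2$, this ratio is $O(N/n)$. For $m>n/2$,
\[
g(m)\le\tfrac n2[W(m)-W(m-2)]\le\tfrac n\sigma\,\phi\big(\tfrac{n/2-2}\sigma\big)\to0.
\]
So the smallest slope is at least $-o(1)$, and $G$ is strictly increasing for large $n$.

Let $\Lambda(m)=\psi(1)(1-m/n)-\psi(m/\sigma)$. Mixing $n$ with an odd integer nearest to $\sigma$ shows that $\hat g(n\mu_n)\ge N[\psi(1)(1-\mu_n)-o(1)]$. By \eqref{eq_cav} and Lemma~\ref{lem_approx}, optimal designs therefore have $\E[\Lambda(m)]\le o(1)$. On the other hand, uniformly in $m$,
\[
\Lambda(m)\ge\begin{cases}\psi(1)-\psi(m/\sigma)-o(1)&\text{if }m\le\sqrt{n\sigma},\\ \psi(1)(1-m/n)-o(1)&\text{if }m>\sqrt{n\sigma}.\end{cases}
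\]
Hence, for every $\eta\in(0,1)$, with probability tending to one either $|m/\sigma-1|<\eta$ or $m/n>1-\eta$. Since $\E[m]/n\to\mu^e$, the probabilities of these events tend to $1-\mu^e$ and $\mu^e$. The worse candidate wins with probability $\E[1-\Phi(m/\sigma)]$, which gives the last claim. \qed

\paragraph{Proof of Proposition~\ref{prop_mi}}
Let $\beta=\min\{1,1/(4\lambda)\}$, and fix an integer $H>8\lambda/\beta$. Define a law $f$ on the odd integers by
\[
f(\pm(2i+1))=\gamma(1\pm\beta)(H-i)^2\quad\text{for }0\le i<H,
\]
and $f=0$ elsewhere, where $\gamma$ is a normalizing constant. For $n>2H$, draw $m$ from $f$ independently of $\omega$. Endorse the better candidate to $(n+m)/2$ uniformly chosen voters and his rival to the rest. Then
\[
V_k^R=V_k^L=\frac{n+1}{4n}\,[f(1)-f(-1)]\to\gamma\beta H^2/2.
\]

Each endorsement is uniformly distributed. Given $\omega$ and the other endorsements, the chance that it is correct depends only on the lead $j$ among the other voters. The probability that this lead is $j$ and that $k$'s endorsement is correct ($+$) or wrong ($-$) is $f(j\pm1)(n+1\pm j)/(2n)$, which tends to $f(j\pm1)/2$. Measure information in nats, and let
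\[
\ell(\mu)=\tfrac12[(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)]\le\mu^2.
\]
Summing over the even $j$ with $f(j+1)+f(j-1)>0$, we obtain
\[
I_k\to I_\infty=\sum_j\frac{f(j+1)+f(j-1)}2\,\ell\Big(\frac{f(j+1)-f(j-1)}{f(j+1)+f(j-1)}\Big)>0.
\]
The term $j=0$ is at most $\gamma\beta^2H^2$. Since $(2u-1)^2\le2[u^2+(u-1)^2]$, each of the $H$ terms with $j>0$ is at most $\gamma(1+\beta)$, and each of the $H$ terms with $j<0$ is at most $\gamma(1-\beta)$. Therefore
\[
\lambda I_\infty\le\lambda\gamma H^2(\beta^2+2/H)<\gamma\beta H^2/2.
\]
So \eqref{PC} holds for large $n$, and for binary endorsements it implies \eqref{OB}. Take $c=I_\infty/2$. Finally, every feasible design satisfies $\lambda I_k\le V_k^R\le\Pr(|M|=1)$ for all $k$, which gives the last claim. \qed

\end{document}
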